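# Directed small-world spectra in and beyond mean field theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplacian spectrum of a small world sets the rates at which it synchronizes or reaches consensus. Here we determine exactly when the mean field formula of Grabow, Grosskinsky and Timme describes this spectrum for directed Watts–Strogatz networks. We allow $N$ nodes, any even in-degree $2\le k\le N/2$ and any rewiring probability $q$ bounded away from one, provided $qkN\to\infty$. We prove that all nontrivial eigenvalues simultaneously match their mean field values, with relative error vanishing in probability, if and only if $k^2\sqrt q\gg\log(qkN)$. On both sides of this threshold, one variational formula gives the spectral gap to leading order. For $q\to0$ it reduces to a one-dimensional integral. For fixed $k$ and $q$ the gap is asymptotic to an explicit multiple of $(\log N)^{-2}$, whereas mean field theory predicts $qk$.

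---

Neural circuits, regulatory networks and social groups combine dense local wiring with a few long-range links, and their interactions are often directed. Watts and Strogatz modeled such small worlds by rewiring a ring lattice [1]. Consensus and synchronization on these networks relax at rates given by the Laplacian eigenvalues, the slowest rate being the spectral gap [2].

Grabow, Grosskinsky and Timme proposed a formula for the whole spectrum [3,4]. They averaged both stages of the rewiring, the cutting of edges and their reinsertion. The formula agrees well with numerical diagonalization, except at small degree and near $q=1$. This leaves open where it is asymptotically correct and what replaces it elsewhere.

For undirected small worlds with added shortcuts, Monasson argued that rare stretches without shortcuts produce very slow modes [5]. Addario-Berry and Lei proved that the mixing time at fixed parameters is of order $\log^2N$ [6]. Meunier and O'Rourke obtained a semicircle law for undirected Watts–Strogatz graphs with $qk\to\infty$ and $k=o(N)$ [7]. Matrix concentration compares an undirected graph having independent edges with its average when degrees are much larger than $\log N$ [8]. The directed Laplacian is not normal, so its eigenvalues obey no variational principle. Even for sparse directed Erdős–Rényi graphs, the known upper bound on the second eigenvalue [9] was matched only recently [10]. We know of no earlier rigorous asymptotics for the gap of directed Watts–Strogatz networks.

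In this paper we find, for $q$ bounded away from one and a diverging number of shortcuts, the exact range of validity of the directed mean field spectrum, and the gap both inside and outside that range. The two stages behave differently. Averaging the reinsertion does not change the gap to leading order, whereas averaging the cutting misses rare regions that have lost unusually few edges.

Place $N$ nodes on a ring. Call an ordered pair $(x,y)$ an *arc*, written $x\sim y$, if its ring distance lies between $1$ and $k/2$. It means that $x$ receives input from $y$. Cut each arc independently with probability $q$. Let $\xi$ be the 0–1 matrix of cut arcs and put $d_x=\sum_y\xi_{xy}$. Each node $x$ then independently chooses $d_x$ distinct new inputs, uniformly among the nodes other than $x$ and the inputs it kept. With $A$ the resulting adjacency matrix, put $L=k-A$, the negative of the Laplacian of [3]. Throughout, $k$ and $q$ may depend on $N$, subject to

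$$k\text{ even},\qquad 2\le k\le N/2,\qquad q\le q_0<1,\qquad M:=qkN\to\infty. \tag{1}$$

Remove one copy of the trivial eigenvalue $0$ of $L$ and list the others by increasing modulus as $\lambda_2,\dots,\lambda_N$. The gap is $\gamma=\min_l\operatorname{Re}\lambda_l$. The mean field eigenvalues $\mu_2\le\dots\le\mu_N$ of [3] are the numbers

$$wN+(1-q)(1-w)\,\omega(2\pi j/N),\qquad 1\le j<N, \tag{2}$$

where $w=qk/[N-1-(1-q)k]$ and $\omega(t)=\sum_{j=1}^{k/2}4\sin^2(jt/2)$. We abbreviate

$$I=\log M,\qquad b=k^2\sqrt q,\qquad \theta=I/b,\qquad D=k(k+1)(k+2)/24 .$$

**Theorem 1.** *Under (1), $\max_l|\lambda_l/\mu_l-1|\to0$ in probability if and only if $\theta\to0$. The same condition is necessary and sufficient for $\gamma/\mu_2\to1$ in probability.*

To go beyond mean field theory, we let the cutting probability vary in space and charge for its entropy. For weights $p_{xy}\in[0,1]$ on the arcs of the ring or of $\mathbb Z$, put

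$$\mathcal E(f)=\tfrac12\sum_{x\sim y}|f_x-f_y|^2,\qquad h_p(f)=\mathcal E(f)+\operatorname{Re}\sum_{x\sim y}p_{xy}\bar f_xf_y,$$

$$\operatorname{Ent}(p)=\sum_{x\sim y}\Big[p_{xy}\log\frac{p_{xy}}q+(1-p_{xy})\log\frac{1-p_{xy}}{1-q}\Big].$$

Let $\Gamma(t)$ be the infimum of $h_p(f)$ over finitely supported unit vectors $f\ge0$ on $\mathbb Z$ and profiles with $\operatorname{Ent}(p)\le t$. Write $\Gamma=\Gamma(I)$. Between positive quantities, $\sim$ means that the ratio tends to one in probability.

**Theorem 2.** *Under (1),*

$$\gamma\sim\mu_2-qk+\Gamma\big(\log(qkN)\big). \tag{3}$$

Since $\Gamma(0)=qk$, mean field theory is (3) with the entropy budget set to zero. To evaluate (3), define a decreasing bijection $\Phi:(0,\infty)\to(0,1)$ by

$$\Phi^{-1}(v)=4\int_0^\infty\sqrt{\big(1-e^{-u^2}-vu^2\big)_+}\;du .$$

**Theorem 3.** *Assume (1). If $q\to0$, then*

$$\gamma\sim\mu_2-qk+qk\,\Phi\!\left(\frac{\log(qkN)}{\sqrt{qkD}}\right). \tag{4}$$

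*If $\theta\to\infty$, in particular if $k$ and $q$ are fixed, then*

$$\gamma\sim\frac{\pi^2k^3(k+1)(k+2)}{24}\,\frac{\log^2(1-q)}{\log^2(qkN)} . \tag{5}$$

The trade of energy against entropy in $\Gamma$ is that of Lifshitz tails. Its counterparts for self-adjoint Schrödinger operators with Poisson potentials appear in the work of Friedberg and Luttinger [11], Sznitman [12], and Merkl and Wüthrich [13]. Our main task is to carry it over to the non-normal matrix $L$.

We now turn to the proofs. Passing to subsequences, we assume that $\theta$, $b$, $q$ and $qk$ converge in $[0,\infty]$. Constants $c,C>0$ may depend on $q_0$, on these limits and on fixed parameters, but not on $N$. We write whp for "with probability tending to one". Whp at most $2M$ arcs are cut, and we assume this whenever we condition on the cuts.

Let $A_0$ be the adjacency matrix of the ring. Put

$$L_0=k-A_0,\qquad K=A_0-\xi,\qquad H=k-K,\qquad V=\operatorname{diag}(d_x),$$

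and $h(f)=h_\xi(f)=\operatorname{Re}\langle f,Hf\rangle$. From the identity

$$h_p(f)=\tfrac12\sum_{x\sim y}\big[(1-p_{xy})|f_x-f_y|^2+p_{xy}(|f_x|^2+|f_y|^2)\big]$$

and from $H=L_0+\xi$ we get

$$\mathcal E\le2h_p,\qquad \langle f,Vf\rangle\le2h(f),\qquad |\langle f,Hg\rangle|\le4\sqrt{h(f)h(g)}. \tag{6}$$

Also $h_p(f)\ge h_p(|f|)\ge\mathcal E(|f|)$.

The symbol of $L_0$ satisfies $c\min(k^3t^2,k)\le\omega(t)\le Dt^2$ for $|t|\le\pi$. For $ck^3/N^2\le s\le Ck$ put

$$b_s=\sqrt{sk^3},\qquad \|f\|_s^2=\mathcal E(f)+s\|f\|^2,\qquad T_s=(L_0+s)^{-1/2}.$$

Split $T_s=T_s'+T_s''$ into frequencies $|t|\le1/k$ and $|t|>1/k$. Summing over frequencies gives

$$(T_s'^{\,2})_{xx}\le C/b_s,\qquad \|T_s''\|^2\le C/k,\qquad \sum_{y:\,y\sim x}|f_y|^2\le C(sk)^{-1/2}\|f\|_s^2 . \tag{7}$$

The third bound follows from the first two. On $\mathbb Z$ they hold for all $0<s\le Ck$.

**When can the reinsertion be averaged?** The conditional mean of $L$ given the cuts is

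$$\bar L=H+W(1+K)-W\mathbf 1\mathbf 1^{\mathsf T},\qquad W=\operatorname{diag}\Big(\frac{d_x}{N-1-k+d_x}\Big).$$

Given the cuts, the rows $Y_x$ of $Y=\bar L-L$ are independent and centered. The indicator of a uniform $d$-subset of an $n$-set has covariance matrix at most $d/n$. Hence $\operatorname{Cov}Y_x\le\beta d_x/N$ with $\beta=2$. For a matrix $G$ define

$$[G]=\sqrt{\beta/N}\,\|GV^{1/2}\|_{\rm HS},\qquad F(G)=\det(1-YG).$$

Note that $[QG]\le\|Q\|[G]$. The next lemma uses the orthogonality of minors, as do Bordenave, Chafaï and García-Zelada [14] and Coste [9].

**Lemma 1.** *Condition on the cuts. If $G,G'$ are deterministic and $[G],[G']\le r<1$, then $\mathbb E|F(G)-F(G')|^2\le C_r[G-G']^2$.*

*Proof.* Expand $F(G)$ in principal minors of $YG$. The minor on a set $J$ is multilinear in the rows $Y_x$, $x\in J$, so different minors are orthogonal in $L^2$. For $|J|=j$, the minor pairs $\bigotimes_{x\in J}Y_x$ with the antisymmetrized product of the columns $G_{\cdot x}$. By Hadamard's inequality, its second moment is at most $j!\prod_{x\in J}a_x$, where $a_x=\beta d_x\|G_{\cdot x}\|^2/N$. The sum over $|J|=j$ is at most $(\sum_xa_x)^j=[G]^{2j}$. Thus $\mathbb E|F(G)|^2\le(1-[G]^2)^{-1}$. Cauchy's estimate for the $L^2$-valued polynomial $t\mapsto F(G+t(G'-G))$ finishes the proof. ∎

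A superscript $\circ$ denotes compression to $\mathbf 1^\perp$. Since $L\mathbf 1=0$, the eigenvalues of $L^\circ$ are $\lambda_2,\dots,\lambda_N$. With $G(z)=(\bar L^\circ-z)^{-1}$, extended by zero on $\mathbf 1$,

$$\det(L^\circ-z)=\det(\bar L^\circ-z)\,F(G(z)). \tag{8}$$

To make Lemma 1 uniform in $z$, we cover a region by discs of radius $c(|z|+s_0)$, with boundedly many discs for each dyadic scale of $|z|+s_0$. The squared supremum of an analytic function on a disc is at most a constant times its mean square on the doubled disc. It therefore suffices to sum the bound of Lemma 1 over dyadic scales.

**When can the cutting be averaged?** We first work on a single correlation length.

**Lemma 2.** *Let $s$ be as in (7), with $b_s\to\infty$, and let $J$ be an interval with $|J|\le C\sqrt{k^3/s}$. Let $\Xi$ have independent centered Bernoulli entries, with parameters at most $s/k$, on the arcs starting in $J$, and zeros elsewhere. For each $\varepsilon>0$ and large $N$,*

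$$\mathbb P(\|T_s\Xi T_s\|>\varepsilon)\le Ce^{-cb_s}.$$

*Proof.* Since $b_s\le Ck^2$, we have $k\to\infty$. It suffices to bound $Z=\|T^{(1)}\Xi T^{(2)}\|$, where each factor is $T_s'$ or $T_s''$. The Bernoulli parameters sum to at most $Cb_s$. If some factor is $T_s'$, the Hilbert–Schmidt norm and (7) give $\mathbb EZ^2\le C(1/k+1/b_s)$. Otherwise

$$\mathbb EZ^4\le Ck^{-4}\,\mathbb E\operatorname{tr}(\Xi\Xi^{\mathsf T})^2\le Ck^{-4}b_s(1+s)\le C/k .$$

So $\mathbb EZ\to0$.

Now $Z=\sup\sum f_xg_y\Xi_{xy}$, where $f,g$ are images of real unit vectors under the two factors. If some factor is $T_s''$, then $\sum_{x\sim y}f_x^2g_y^2\le C/b_s$ by (7). We apply the fact that a convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [15, Thm. 6.10].

If both factors are $T_s'$, each summand is bounded by $v=C/b_s$, and each sum has variance at most $v$. The Klein–Rio form of Talagrand's inequality [16] then bounds $\mathbb P(Z\ge\mathbb EZ+t)$ by $\exp\big(-t^2/[v(2+4\mathbb EZ+3t)]\big)$. ∎

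*Proof of sufficiency in Theorem 1.* Let $\theta\to0$, so that $b,k\to\infty$. Put $\sigma=qk+k^3/N^2$. On $\mathbf 1^\perp$ the mean field Laplacian is $S=wN+(1-q)(1-w)L_0$, and $S\asymp L_0+\sigma$ there.

*Step 1: averaging the cuts.* With $\Xi=\xi-qA_0$, the difference $E=\bar L^\circ-S$ is the compression of

$$(1-w)\Xi+(W-w)(1+K).$$

Partition the ring into at most $1+M/b$ intervals $J$ of length comparable to $\sqrt{k^3/\sigma}$. Let $\Xi_J$ keep the rows in $J$. Let $\chi_J$ equal one within distance $k/2$ of $J$ and decay linearly over the length $\sqrt{k^3/\sigma}$. Then

$$\langle f,\Xi g\rangle=\sum_J\langle\chi_Jf,\Xi_J\chi_Jg\rangle,\qquad \sum_J\|\chi_Jf\|_\sigma^2\le C\|f\|_\sigma^2 .$$

Since $b_\sigma\ge b\gg\log M$, Lemma 2 and a union bound give $\|T_\sigma\Xi T_\sigma\|\to0$ in probability. By (6), whp $V\le C(L_0+\sigma)$.

Next, $\mathbb E\|W-w\|_{\rm HS}^2\le Cqk/N$. Placing the Hilbert–Schmidt norm either on $(W-w)(1+K)$ or on $T_\sigma(W-w)$ gives

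$$\mathbb E\|T_\sigma(W-w)(1+K)T_\sigma\|^2\le C\min\big(N/k^2,\;k/N+1/k\big)\to0 .$$

Hence $\|T_\sigma ET_\sigma\|\to0$ in probability.

*Step 2: locating the eigenvalues.* Let $\Omega=\{z:\operatorname{dist}(z,[\mu_2,\mu_N])\ge\varepsilon|z|\}$. On $\Omega$ we have $|\mu_l-z|\ge c(\mu_l+|z|)$. For $s\asymp|z|+\sigma$, Step 1 gives $G(z)=T_sQ(z)T_s$ with $\|Q(z)\|\le C$. Moreover, $Q(z)$ differs by $o(1)$ in norm from the corresponding factor of $(S-z)^{-1}$. Therefore, for $|z|\le Ck$,

$$[G(z)]^2\le CN^{-1}\|T_s\|_{\rm HS}^2\le C(1/k+1/b_s).$$

As $\sigma\ge k^{-3}$, the sum over dyadic scales is $O(k^{-1}\log k+1/b)$. By Lemma 1, $F(G(z))\to1$ in probability, uniformly on $\Omega\cap\{|z|\le5k\}$.

Since $|\lambda_l|\le2k$, (8) shows that whp every $\lambda_l$ has argument $o(1)$ and modulus in $[(1-o(1))\mu_2,(1+o(1))\mu_N]$. It remains to match the eigenvalues one by one. The rest of the argument is deterministic, on events where all the above errors are $o(1)$.

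*Step 3: comparing traces.* For $c\sigma\le s\le Ck$ put

$$\mathcal N_s=N\sqrt{s/k^3}\ge c,\qquad \varphi_s(z)=(1-z/k)^4\,\frac{s}{z+s}.$$

We claim that, uniformly in $s$,

$$\operatorname{tr}\varphi_s(S)\le C\mathcal N_s,\qquad \operatorname{tr}\varphi_s(L^\circ)-\operatorname{tr}\varphi_s(S)=o(\mathcal N_s). \tag{9}$$

Integrate $\varphi_s'(z)\log F(G(z))$ around $\{\mu_2/2\le|z|\le5k,\ |\arg z|\le\pi/4\}$. Since $\oint|\varphi_s'||dz|\le C$, replacing $L^\circ$ by $\bar L^\circ$ changes the trace by $o(1)$.

Put $P=1-S/k$ and $\bar P=1-\bar L^\circ/k$. Both have squared Hilbert–Schmidt norm at most $N/k$, so (7) gives $\|PT_s\|_{\rm HS}^2\le C\mathcal N_s/s$. This proves the first claim.

By Step 1, $\|E\|=o(k)$ and $\|ET_s\|+\|T_sE\|=o(\sqrt k)$. Thus

$$(\bar P^2-P^2)T_s=-(\bar PET_s+EPT_s)/k$$

has Hilbert–Schmidt norm $o(\sqrt{\mathcal N_s/s})$, and likewise $T_s(\bar P^2-P^2)$. As $\varphi_s(\bar L^\circ)=s\bar P^2T_sQ(-s)T_s\bar P^2$, the second claim follows.

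*Step 4: counting.* For a sequence $s=s_N$, consider the complex measures $\mathcal N_s^{-1}\sum_l\varphi_s(\lambda_l)\delta_{\lambda_l/s}$. Their total variation is bounded. Indeed, Schur's inequality gives $\sum_l|1-\lambda_l/k|^2\le N/k$, so the terms with $|\lambda_l|>k/2$ contribute $O(1)$. The other weights have argument $o(1)$, so (9) controls them.

Subtract the same measures built from the $\mu_l$. Every weak limit of the difference lives on $[0,\infty]$. By (9) at $ts$, it annihilates $(x+1)/(x+t)$ for all $t\in[1,2]$. Hence it is zero, by uniqueness of Stieltjes transforms.

Suppose $|\lambda_l|/\mu_l\not\to1$ for some $l=l_N$. Along a subsequence, an interval $[s,(1+\varepsilon)s]$ lies between $|\lambda_l|$ and $\mu_l$. We may assume that $k$ is not in its interior and that $s/k$ converges. Let $\chi$ decrease continuously from $1$ on $[0,1+\varepsilon/3]$ to $0$ on $[1+2\varepsilon/3,\infty)$. Test the measures against $\chi(|x|)/\varphi_s(sx)$ if $s<k$. If $s\ge k$, all atoms have $|x|\le2$, and we use $1-\chi$ in place of $\chi$. In both cases

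$$\sum_j\chi(|\lambda_j|/s)-\sum_j\chi(\mu_j/s)=o(\mathcal N_s).$$

By the choice of the interval, the left side has modulus at least one plus the number of $\mu_j$ inside one of its outer thirds, and that third lies in $[\mu_2,\mu_N]$. By (2), consecutive values $\sqrt{\mu_j}$ differ by at most $2\pi\sqrt D/N$. So the left side has modulus at least $c\mathcal N_s$, a contradiction. ∎

**How deep are the deepest traps?** Put $\ell=I/(qk)$ and $\alpha=-\log(1-q)$. If $\lim\theta>0$, then $\ell\ge\max(ck,I/k)\to\infty$ and $\ell/N=I/M\to0$.

We use the IMS localization formula. Take $\chi_i\ge0$ with $\sum_i\chi_i^2=1$, supported on intervals of length at most $n$, with bounded overlap and Lipschitz constant $C/n$. Expanding $h_p$ gives

$$\sum_ih_p(\chi_if)\le h_p(f)+Ck^3n^{-2}\|f\|^2 . \tag{10}$$

We also use $\psi(v)=-\log(1-q+qe^{-v})$ for $v\ge0$. It is the minimum of $pv+\operatorname{Ent}(p)$ over the weight $p$ of one arc, attained at $p=\psi'(v)\le q$.

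**Lemma 3.** *Fix $a>0$.*

*(a) $1-C\sqrt{a\theta}\le\Gamma(aI)/(qk)\le1$, with $C$ absolute.*

*(b) If $\lim\theta>0$, then $\Gamma(aI)\asymp k^3/\ell^2=qk/\theta^2$ and $\Gamma\le(1-c)qk$.*

*(c) If $\theta\to\infty$, then $\Gamma(aI)\sim\pi^2D\alpha^2k^2/(aI)^2$. If $q\to0$, then $\Gamma\sim qk\,\Phi(I/\sqrt{qkD})$.*

*(d) If $\lim\theta>0$, then $\limsup_N|\Gamma(aI)/\Gamma-1|\to0$ as $a\to1$. Moreover, $\liminf_N\Gamma(aI)/\Gamma>1$ for small $a$.*

*Proof.* The proofs of (a)–(c) use only $I\to\infty$, so there we take $a=1$.

(a) The choice $p\equiv q$ gives $\Gamma\le qk$. For a unit vector $f$ we have $h_q(f)\ge qk$. If $\mathcal E(f)\le s$, then $\sum_{x\sim y}f_x^2f_y^2\le C\sqrt{s/k}$ by (7). Also $\operatorname{Ent}(p)\ge\sum(q-p_{xy})_+^2/(2q)$. Cauchy–Schwarz, applied to near minimizers, yields

$$1-\Gamma/(qk)\le C\sqrt\theta\,\big(\Gamma/(qk)\big)^{1/4}.$$

This proves (a) and the lower bound in (b).

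(b) Take $p=0$ within an interval of $\lfloor I/(\alpha k)\rfloor$ nodes, and let $f$ be the sine profile on it. Since $\omega(t)\le4D\sin^2(t/2)$,

$$\Gamma\le\pi^2D\alpha^2k^2/I^2. \tag{11}$$

Next take $p=(1-1/r)q$ within an interval of $\lfloor rk/\sqrt q\rfloor$ nodes. The entropy is at most $Cb/r$, and the sine profile has energy at most $qk(1-1/r+C/r^2)$. A large fixed $r$ gives $\Gamma\le(1-c)qk$.

(c) The case $\theta\to0$ follows from (a). In the remaining cases $n=I/(\alpha k)$ satisfies $n/k\to\infty$. Along a subsequence let $y=\lim I/\sqrt{\alpha kD}\in(0,\infty]$, so that $D/(nI)\to y^{-2}$.

By (10) there are $p$ with $\operatorname{Ent}(p)\le I$ and $f\ge0$ supported in $[0,rn]$ such that

$$\|f\|^2=n,\qquad h_p(f)\le(\mu+o(1))D/n,\qquad \mu=\lim\Gamma n^2/D+C/r^2.$$

The rescaled symbol $n^2\omega(t/n)/D$ tends locally uniformly to $t^2$ and is at least $c\min(t^2,n^2/k^2)$. By Plancherel's theorem, the rescaled $f$ have an $L^2$ limit point $f_\infty\in H^1(\mathbb R)$. It has compact support and unit norm, and $\int f_\infty'^{\,2}\le\liminf n\mathcal E(f)/D$.

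For each $t>0$,

$$\sum_{x\sim x'}\psi(tf_xf_{x'})+t\mathcal E(f)\le t\,h_p(f)+I .$$

Replacing $f_xf_{x'}$ by $f_x^2$ costs at most $tq\sqrt{2kn\mathcal E(f)}=o(I)$. Divide by $I$ and let $\psi_\infty=\lim\psi/\alpha$. For $u=\sqrt t\,f_\infty$ we obtain

$$\int\big[y^{-2}u'^2+\psi_\infty(u^2)-\mu y^{-2}u^2\big]\le1 . \tag{12}$$

If $y=\infty$, let $t\to\infty$. Then $\{f_\infty>0\}$ has measure at most one, so $\mu\ge\int f_\infty'^{\,2}\ge\pi^2$. With $r\to\infty$ and (11), this proves the first claim. Since $\Phi(y)\sim\pi^2/y^2$ at infinity, it also proves the second when $y=\infty$.

Now let $y<\infty$ and $q\to0$, so that $\psi_\infty(s)=1-e^{-s}$. Put $\mathcal W(u)=1-e^{-u^2}-vu^2$ with $v=\mu/y^2$. If $v<1$, choose $t$ so that $\max u$ is the positive zero of $\mathcal W$. Since $y^{-2}u'^2+\mathcal W\ge2y^{-1}|u'|\sqrt{\mathcal W}$, (12) gives $\Phi^{-1}(v)\le y$. Letting $r\to\infty$ yields $\lim\Gamma/(qk)\ge\Phi(y)$.

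Conversely, take any $v\in(\Phi(y),1)$. Let $u$ be the positive, even, decaying solution of $y^{-2}u''=ue^{-u^2}-vu$. It satisfies $y^{-2}u'^2=\mathcal W(u)$ and $\int(y^{-2}u'^2+u^2e^{-u^2})=v\int u^2$. Put $f_x=u(x/n)$ and $p_{xx'}=qe^{-f_xf_{x'}}$. Riemann sums give $h_p(f)/\|f\|^2\sim qkv$ and

$$\operatorname{Ent}(p)/I\to\int\big(1-e^{-u^2}-u^2e^{-u^2}\big)=\Phi^{-1}(v)/y<1 .$$

A distant smooth cutoff makes $f$ finitely supported at arbitrarily small cost.

(d) For $\theta\to\infty$ use (c). For bounded $\theta$, mixing $p$ with the constant $q$ and using convexity of $\operatorname{Ent}$ gives $\Gamma(a'I)\le\Gamma(aI)+(1-a'/a)qk$ for $a'<a$. This proves continuity, and (a) and (b) give the last claim. ∎

From here until the proofs are completed we assume $\lim\theta>0$. Then $k/N\le CI/M$. Also $\theta^2k\to\infty$, because $\theta\ge\max(c,I/k^2)$.

If $b\to\infty$, put $\hat H=H+W(1+K)$. If $b$ is bounded, we simplify the model by letting each cut arc $e$ choose an independent uniform input $U_e$. Conditioning on the absence of loops and double edges restores the true model. Given the cuts, that event has probability at least $\exp(-Cqk^2)\ge c$, so statements holding whp transfer. In the simplified model we take $\beta=1$ and $\hat H=H$.

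In both cases $\bar L^\circ=\hat H^\circ$, and $\hat H$ has nonpositive off-diagonal entries. Entrywise, $\hat H\ge H$ and $d\le\hat H\mathbf 1\le2d$. Using $W\le2V/N$, $|g_y|\le|g_x|+|g_y-g_x|$ and (6),

$$|\langle f,(\hat H-H)g\rangle|\le C(k/N)\sqrt{h(f)h(g)}. \tag{13}$$

**Lemma 4.** *Fix $a,\varepsilon,\delta>0$. Whp the following hold.*

*(a) There is a set $B$ of at most $NM^{-a/2}$ nodes, empty if $a>1$, such that for all $f$*

$$h(f)\ge\Gamma(aI)\big[(1-2\varepsilon)\|f\|^2-\|1_Bf\|^2\big].$$

*(b) For some interval $J$ with $|J|\le C\ell$, the principal submatrix $\hat H_J$ has an eigenvalue within $\delta\Gamma$ of $\Gamma$.*

*Proof.* (a) Call an interval of length at most $r\ell$ bad if it supports some $f\ge0$ with $\|f\|^2=\ell$ and $h(f)<(1-\varepsilon)\Gamma(aI)\ell$. We show that this has probability at most $2M^{-a'}$, for every fixed $a'<a$ and large $N$. Then (a) follows from (10) with $r$ large and Markov's inequality, taking for $B$ the union of the bad intervals among the $O(M)$ supports.

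We use Gaussian smoothing in the manner of PAC-Bayesian bounds [17]. For an arc $e=(x,y)$ inside the interval put $\zeta_e(g)=\min\{(g_x)_+(g_y)_+,\,t_0\}$, where $t_0$ is a large constant. Let $\nu$ be the centered Gaussian law with covariance $\Gamma T_\Gamma^2/(\eta qk)$. By (7), its pointwise variance is at most $C\eta^{-1}[(\theta^2k)^{-1}+I^{-1}]$. Let $\eta\to0$ so slowly that this vanishes.

The variable $\mathcal Z(g)=\exp\sum_e[\psi(\zeta_e(g))-\xi_e\zeta_e(g)]$ has mean one. So, outside an event of probability $2M^{-a'}$, we have $\int\mathcal Z\,d\nu\le M^{a'}$ and the interval contains at most $CI$ cut arcs.

Suppose that $f$ nevertheless witnesses badness. Put $u=\sqrt t\,f$ with $0\le t\le t_1$, where $t_1$ is another constant. Shifting $\nu$ by $u$ costs relative entropy $\eta qk\|u\|_\Gamma^2/(2\Gamma)=o(I)$. By Jensen's inequality,

$$\int\log\mathcal Z(u+g)\,d\nu(g)\le(a'+o(1))I .$$

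Further, $|\zeta_e(u+g)-\zeta_e(u)|\le|g_x|u_y+|g_y|u_x+|g_xg_y|$. Cauchy–Schwarz and $h(u)\le CI$ give $\sum_e(q+\xi_e)(1+u_x+u_y)\le CI$. Removing $g$ thus costs $o(I)$. For fixed $a''\in(a',a)$ and all $t\le t_1$ we get

$$\sum_e\xi_e\zeta_e\ge\sum_ep_e\zeta_e+\operatorname{Ent}(p)-a''I,\qquad \zeta_e=\zeta_e(u),\quad p_e=\psi'(\zeta_e), \tag{14}$$

with $p=q$ on all other arcs.

Let $p'$ be zero where $\zeta_e=t_0$ and equal to $p$ elsewhere. For large $t_0$, uniformly in $q\le q_0$, we have $\operatorname{Ent}(p')\le(a/a'')\operatorname{Ent}(p)$.

If $\operatorname{Ent}(p)=a''I$ for some $t\le t_1$, then (14) gives $h(u)\ge h_{p'}(u)\ge\Gamma(aI)\|u\|^2$, a contradiction. Otherwise, by continuity, $\operatorname{Ent}(p)<a''I$ at $t=t_1$. There put $v=(u-\sqrt{t_0})_+$. Since $p'$ vanishes wherever $v_xv_y>0$,

$$h(u)\ge\mathcal E(v)=h_{p'}(v)\ge\Gamma(aI)\big(\|u\|-\sqrt{t_0r\ell}\big)^2 .$$

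For large $t_1$ this is again a contradiction.

(b) We may take $\delta$ small. By Lemma 3(d) and (10), there are $a_1<1$, an interval $J$ with $|J|\le C\ell$ and a profile with $\operatorname{Ent}(p)\le a_1I$ such that $\bar H=(L_0+p)_J$ has lowest eigenvalue in $[\Gamma,(1+\delta/3)\Gamma]$. By convexity and monotonicity we may take $p$ symmetric, at most $q$, and equal to $q$ outside $J$. If $\theta\to\infty$, Lemma 3(c) lets us take $p=0$ within $J$.

Entrywise comparison with the ring and (7) give

$$\operatorname{tr}\big[(k-\bar H)^2(\bar H+\Gamma)^{-1}\big]\le|J|\,(A_0^2T_\Gamma^2)_{xx}\le Ck^2/\Gamma .$$

As $\Gamma\le q_0k$, only $O(1)$ eigenvalues lie below $(1+\delta)\Gamma$. Hence some circle of radius at most $\delta\Gamma/3$ about the lowest one stays at distance $c\Gamma$ from the spectrum.

Cut the arcs in $J$ with probabilities $p$. Then whp $\|\bar H^{-1/2}(H_J-\bar H)\bar H^{-1/2}\|=o(1)$. This is trivial if $p=0$. For bounded $\theta$ it follows from Lemma 2 with $s=qk$, since $\|f\|_{qk}^2\le Ch_p(f)$ for $f$ supported in $J$. On this event, (13) and continuity of spectral projections show that $\hat H_J$ has an eigenvalue inside the circle.

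By the relative entropy inequality, the event has probability at least $M^{-a_1-o(1)}$ under the true law. It occurs independently on $M^{1-o(1)}$ disjoint translates of $J$, so whp it occurs on one of them. ∎

**Can the shortcuts create a mode slower than every trap?** Let a walker at $x$ cross each arc $(x,y)$ at rate one, and let $\tau$ be the first time it crosses a cut arc. Write $\mathsf E_u$ for a start at $u$ and $\mathsf E$ for a uniform start. For a cut arc $e=(x,y)$ and $s\ge0$,

$$(H+s)^{-1}_{ux}=\mathsf E_u\big[e^{-s\tau};\text{ exit through }e\big]. \tag{15}$$

Let $X_{ue}$ be the probability of exit through $e$, and put

$$m_j=N^{-1}\sum_{u,e}X_{ue}^j,\qquad \rho=\frac k{\sqrt q}+\frac1{qk},\qquad \kappa=\frac{k^3}{\rho^2}.$$

Since $\ell/I\le\rho\le C\ell$, we have $c\Gamma\le\kappa\le CI^2\Gamma$. For bounded $b$ we have $\kappa\asymp I^2\Gamma$.

**Lemma 5.** *For each $\delta>0$ and large $N$, the following hold uniformly on a set of cut configurations of probability at least $1-\delta$.*

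*(a) $\mathsf E\tau\le C/\kappa$, and $\mathsf Ee^{-s\tau}\le C\sqrt{\kappa/s}$ for all $s>0$.*

*(b) $\|X\|^2\le NM^{-1/2}$.*

*(c) If $b\to\infty$, then $m_2\to0$. If $b$ is bounded, then $\limsup_Nm_2<1$ and $\lim_j\limsup_Nm_j=0$.*

*Proof.* (a) Split the ring into blocks of length between $\rho$ and $3\rho$. Call a block good if at least $qk\rho/2$ cut arcs start in it. Since $qk\rho\ge1$, blocks are independently good with probability at least $1/8$. Merge each good block with the bad blocks following it. With probability at least $1-\delta/2$, the resulting intervals satisfy $\sum_J|J|^3\le CN\rho^2$.

Put

$$e_J=\sum_{x\sim y;\ x,y\in J}|f_x-f_y|^2+\sum_{x\in J}d_x|f_x|^2,$$

so that $\sum_Je_J\le6h(f)$. Divide $J$ into cells of size comparable to $k$ such that any two adjacent cells form a clique of the ring. Let $\tilde f$ be the cellwise average of $f$. On $J$ we have

$$\|f-\tilde f\|^2\le Ce_J/k,\qquad (\operatorname{osc}\tilde f)^2\le C|J|k^{-3}e_J.$$

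The first bound gives $\sum_{x\in J}d_x|\tilde f_x|^2\le Ce_J$. Since $J$ contains a good block and $qk\rho^2\ge k^3$, it follows that

$$\max_J|\tilde f|^2\le C|J|k^{-3}e_J,\qquad \max_J|f|^2\le C(k^{-1}+|J|k^{-3})e_J . \tag{16}$$

Thus $|\sum_xf_x|^2\le CN\kappa^{-1}h(f)$. For $f=H^{-1}\mathbf 1$, both $\sum_xf_x$ and $h(f)$ equal $N\mathsf E\tau$. This proves the first claim.

By stationarity, cut arcs are crossed at mean rate at most $2qk$, so $\mathsf Ee^{-s\tau}\le2qk/s$. Next let $r_u$ be the larger of $1$ and the distance from $u$ to the nearest starting point of a cut arc. Doob's inequality gives $\mathsf E_ue^{-s\tau}\le\min\{1,2D/(sr_u^2)\}$. Each value of $r_u$ occurs at most $6M$ times, so $\mathsf Ee^{-s\tau}\le Cqk\sqrt{k^3/s}$. The second claim follows, as $\kappa\asymp\min(qk,q^2k^5)$.

(b) Let $Z$ be the displacement at time $\tau$, lifted to $\mathbb Z$. Then $\mathsf E_uZ=0$ and $\mathsf EZ^2=2D\,\mathsf E\tau\le C\rho^2$. The entries of $X$ whose arc ends within distance $r$ of $u$ form a matrix of squared norm at most $2r+1$, by Schur's test. The remaining entries have sum of squares at most $CN\rho^2/r^2$. Take $r=(N\rho^2)^{1/3}$ and use $\rho/N\le CI/M$.

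(c) Row $u$ of $H^{-1}$ is a vector $f$ with $h(f)=f_u$. By (6) and (16),

$$\sum_eX_{ue}^2\le2f_u\le C(k^{-1}+|J|k^{-3})\qquad(u\in J).$$

Hence $m_2\le C(k^{-1}+b^{-1}+b^{-2})$, which settles the case $b\to\infty$.

For bounded $b$, it suffices to show that the fraction of $u$ with $\max_eX_{ue}>1-\eta$ vanishes as $N\to\infty$ and then $\eta\to0$.

Suppose first that $qk\to0$. Discard the fraction $O(\sqrt\eta)$ of nodes with $\mathsf E_uZ^2>\rho^2/\sqrt\eta$. At a remaining node with $X_{ue}>1-\eta$, the variable $Z$ takes a single value with probability at least $1-2\eta$, because $\rho=o(N)$. Since $\mathsf E_uZ=0$, this value is $O(\eta^{1/4}\rho)$. So $u$ is that close to the end of a cut arc. The fraction of such nodes is at most $2qk(1+C\eta^{1/4}\rho)\le o(1)+C\eta^{1/4}$.

If $qk\ge c$, then $k$ is bounded and $q\ge c$. Let $j_u^\pm$ be the number of steps $\pm1$ from $u$ up to and including the first cut arc. Their averages over $u$ are at most $C$ with probability at least $1-\delta/2$. The two straight paths exit through different arcs and have probabilities $k^{-j_u^\pm}$. This proves the claim. ∎

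In the next two proofs we condition on cuts that satisfy Lemmas 4 and 5.

**Proposition 6.** *For each $\varepsilon\in(0,1)$, whp $\gamma\ge(1-\varepsilon)\Gamma$.*

*Proof. Step 1: resolvent bounds.* Lemmas 3(d) and 4(a) give $h(f)\ge(1-\varepsilon/2)\Gamma\|f\|^2$. Let $\operatorname{Re}z\le(1-\varepsilon)\Gamma$ and put $s=|z|+\Gamma$. By (6) and (13), $\operatorname{Re}\langle f,(\hat H-z)f\rangle\ge ch(f)$ and $|\langle f,\hat Hf\rangle|\le5h(f)$. Therefore

$$|\langle f,(\hat H-z)f\rangle|\ge cs\|f\|^2 . \tag{17}$$

This persists on a disc of radius $c's$ about $z$. Hence $R(z)=(\hat H-z)^{-1}$ and $G(z)$ have norm at most $C/s$. With $\phi=\mathbf 1^{\mathsf T}R\mathbf 1/N$,

$$G=R-\frac{R\mathbf 1\mathbf 1^{\mathsf T}R}{N\phi},\qquad \det(L^\circ-z)=\det(\hat H-z)\,\phi(z)\,F(G(z)). \tag{18}$$

The resolvent identity gives

$$\begin{aligned}R(z)&=\big(1+(z+s)R(z)\big)R(-s),\\ R(z)-R(0)&=\tfrac zs\big(1+(z+s)R(z)\big)\big(R(0)-R(-s)\big).\end{aligned} \tag{19}$$

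The matrices $R(-s)$ and $R(0)-R(-s)=sR(0)R(-s)$ are nonnegative and entrywise at most their counterparts for $H$. By (15) and Lemma 5,

$$[R(z)]^2\le C\min\big(m_2,\sqrt{\kappa/s}\big),\qquad [R(z)-R(0)]^2\le Cs/\kappa, \tag{20}$$

and $\|R(z)V^{1/2}\|\le C\|X\|$.

For $s'=s+C\kappa$, the vector $s'R(-s')\mathbf 1\ge\mathbf 1-2(H+s')^{-1}d$ has mean at least $1/2$. So $\|R(z)\mathbf 1\|\ge c\|R(-s')\mathbf 1\|\ge c\sqrt N/(s+\kappa)$. By (17), $N|\phi|\ge cs\|R\mathbf 1\|^2$. Consequently

$$|\phi|\ge\frac{cs}{(s+\kappa)^2},\qquad [G-R]\le C\Big(1+\frac\kappa s\Big)\min\big(M^{-1/4},(\kappa/s)^{1/4}\big). \tag{21}$$

*Step 2: large and small scales.* Fix a small $\eta>0$. By Lemma 5(c), $[R(0)]\le1-c$. Lemma 1, summed over scales, gives

$$\mathbb E\sup_{s\ge\kappa/\eta}|F(G(z))-1|^2\le C\sqrt\eta,$$

$$\mathbb E\sup_{s\le\eta\kappa}|F(G(z))-F(R(0))|^2\le C\eta+o(1).$$

Here $C$ does not depend on $\eta$, and we used that the second range has $O(\log I)$ scales. If $b\to\infty$, then $F(R(0))\to1$, and $F(G(z))\to1$ uniformly on the boundedly many remaining scales. Letting $\eta\to0$ finishes this case.

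*Step 3: bounded $b$.* Now $F$ has fluctuations of order one. Eigenvalues have $\operatorname{Re}z\ge0$, and $\Gamma=o(\kappa)$. On the remaining scales we therefore need only consider points within $o(\kappa)$ of

$$\Sigma=\{iy:\eta/2\le|y|/\kappa\le2/\eta\}.$$

On $\Sigma$ we have $|R(z)|\le R(0)$ entrywise. So $[R(z)]\le r<1$ at $0$ and in a $c\kappa$-neighborhood of $\Sigma$. By Lemma 1, $F(R(z))$ is tight there as an analytic function of $z/\kappa$, and $F(G(z))-F(R(z))\to0$. It thus suffices to show that $\min|F(R(z))|$ over $\Sigma_0=\Sigma\cup\{0\}$ is bounded away from zero in probability.

For cut arcs $e$ and $f=(x,y)$, put $Q_{ef}(z)=R(z)_{U_ex}-N^{-1}\sum_uR(z)_{ux}$. Then $F(vR(z))=\det(1-vQ(z))$. The rows of $Q$ are independent, identically distributed and centered. Their covariance $\mathcal C$ has trace at most $r^2$ and norm $o(1)$, by Lemma 5(b). Hence $\|\mathcal C\|_{\rm HS}\to0$.

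For fixed $j$, expand $t_j(z)=\operatorname{tr}Q(z)^j$ in closed walks. First take the walks on $j$ distinct indices. In the second moment of their sum, only pairs of walks with the same index set contribute. Pairs with the same cyclic order give at most $j(\operatorname{tr}\mathcal C)^j$. Every other order gives a bounded multiple of $\|\mathcal C\|_{\rm HS}^2$. The sum is analytic in $z$, so its supremum on $\Sigma_0$ has mean at most $C\sqrt j\,r^j+o(1)$.

For the other walks use $|Q_{ef}|\le X^+_{U_ef}$ on $\Sigma_0$, where $X^+_{uf}=X_{uf}+\bar X_f$ and $\bar X_f$ is the column mean. The rows of $X^+$ sum to $2$, and $\sum_f\bar X_f^2\le\|X\|^2/N\to0$. Fix the pattern of coincidences among the indices. Distinct indices carry independent uniform inputs, so inside the expectation we may sum over each index separately. There are two cases.

- If some index has two distinct predecessors, the mean contribution is at most $C_j\sum_f\bar X_f^2=o(1)$.
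- Otherwise the walk runs $j/i\ge2$ times around a cycle of length $i$. It then contributes at most $m_{j/i}^{\,i}+o(1)$.

Altogether,

$$\limsup_N\mathbb E\sup_{\Sigma_0}|t_j|\le\varepsilon_j:=C\sqrt j\,r^j+\sum_{i\mid j,\ i<j}\big(\limsup_Nm_{j/i}\big)^i .$$

By Lemma 5(c) and dominated convergence, $\varepsilon_j\to0$.

By Lemma 1, $\det(1-vQ(z))$ is tight as a function of $z/\kappa\in\Sigma_0/\kappa$ and $|v|<1/r$. Let $\mathcal D$ be a limit in law. The $t_j$ are polynomials in the Taylor coefficients in $v$, so they converge jointly with it, and $-v\,\partial_v\mathcal D/\mathcal D=\sum_jt_jv^j$.

By Fatou's lemma, almost surely this series converges for $|v|<1$ and

$$\liminf_{v\uparrow1}\,(1-v)\sum_j\sup_z|t_j|\,v^j=0 .$$

So for no $z$ does the logarithmic derivative have a pole at $v=1$. Hence $\mathcal D(\cdot,1)$ has no zero on the compact set $\Sigma_0/\kappa$, as required. ∎

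**Does the slowest trap leave an eigenvalue of the full network?** For a non-normal matrix an approximate eigenvector does not suffice. We instead fill in the traps and compare power sums.

We use Turán's second main theorem [18, Ch. 5]. For complex $z_1,\dots,z_n$ and an integer $j_0\ge0$, it provides $j\in(j_0,j_0+n]$ with

$$\Big|\sum_iz_i^j\Big|\ge\Big(\frac n{8e(j_0+n)}\Big)^n\max_i|z_i|^j . \tag{22}$$

**Proposition 7.** *For each $\varepsilon>0$, whp $L^\circ$ has an eigenvalue in $\Delta=\{|z-\Gamma|\le\varepsilon\Gamma\}$.*

*Proof. Step 1: filling the traps.* Take $a$ and then $\varepsilon$ small. By Lemmas 3(d) and 4(a), the matrix $H'=\hat H+\Gamma(aI)1_B$ satisfies

$$\operatorname{Re}\langle f,H'f\rangle\ge(1+3\varepsilon)\Gamma\|f\|^2.$$

Define $R',G',\phi'$ from $H'$ in place of $\hat H$. On $\operatorname{Re}z\le z_1=(1+2\varepsilon)\Gamma$ we have $\|R'\|,\|G'\|\le C/\Gamma$ and $\operatorname{Re}\phi'>0$. Also $|R'(z)|\le R'(z_1)$ entrywise.

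The matrix $e^{-tH'}$ is substochastic, so

$$\|1_Be^{-tH'}\mathbf 1\|\le\sqrt N\min\big(M^{-a/4},e^{-(1+3\varepsilon)\Gamma t}\big).$$

Integrate against $e^{z_1t}$ and use $R'(z_1)d\le\mathbf 1+z_1R'(z_1)\mathbf 1$. For some $c_1=c_1(a,\varepsilon)>0$ this gives

$$[1_BR'(z)]+\Gamma N^{-1/2}\|1_BR'(z)\mathbf 1\|\le CM^{-3c_1}.$$

Fix $\delta>0$ with $c_1\log(\varepsilon/(8\delta))\ge4$. We have $R-R'=\Gamma(aI)R1_BR'$. Together with (18), (20) and (21), the last display yields

$$|\phi/\phi'-1|+[G-G']\le M^{-2c_1}\qquad\text{for }|z|\le2\Gamma,\ \operatorname{Re}z\le(1-\delta)\Gamma . \tag{23}$$

By (20), (21) and (23), $[G'(z)-R(0)]\to0$ at $z=0$ and at $z=-\Gamma$. The second identity in (19), written for $G'$ with $s=\Gamma$, extends this uniformly to $|z|\le z_1$. The previous proof showed that $F(R(0))$ is bounded away from zero in probability. So $F(G'(z))/F(R(0))\to1$ in probability, uniformly on $\Delta$. Thus whp $\log(\phi'F(G'))$ is analytic on $\Delta$, with bounded imaginary part.

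*Step 2: comparing power sums.* Put $z_0=(1-3\delta)\Gamma$. By (23) and Lemma 1, whp

$$\phi F(G)=\phi'F(G')\big(1+O(M^{-c_1})\big)\qquad\text{on }|z-z_0|\le\delta\Gamma.$$

Take Taylor coefficients at $z_0$ of the logarithm of (18). We estimate $\log(\phi'F(G'))$ on the radius $\varepsilon\Gamma/2$ and the error on the radius $\delta\Gamma$. For all $j\ge1$,

$$\big|\operatorname{tr}(\hat H-z_0)^{-j}-\operatorname{tr}(L^\circ-z_0)^{-j}\big|\le Cj\big[(\varepsilon\Gamma/2)^{-j}+M^{-c_1}(\delta\Gamma)^{-j}\big]. \tag{24}$$

Let $J$ be the interval of Lemma 4(b). Entrywise positivity gives

$$0\le\operatorname{tr}(\hat H_J-z_0)^{-j}\le\operatorname{tr}(\hat H-z_0)^{-j}. \tag{25}$$

For $\lambda\notin\Delta$ with $\operatorname{Re}\lambda\ge0$, and for $j\ge2$,

$$|\lambda-z_0|^{-j}\le C(\varepsilon\Gamma/2)^{-j}\operatorname{Re}\frac{\Gamma}{\lambda+\Gamma}. \tag{26}$$

The stochastic matrices $\Gamma(L+\Gamma)^{-1}$ and $\Gamma T_\Gamma^2$ differ by rank at most $2M$, so their traces differ by at most $4M$. With (7), this gives $\Gamma\operatorname{tr}(L+\Gamma)^{-1}\le CM$. Entrywise comparison with $T_\Gamma^2$ gives

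$$\Gamma\operatorname{tr}(\hat H_J+\Gamma)^{-1}\le C\big(1+I/(\theta^2k)\big)=o(I).$$

Hence $\hat H_J$ has $n=o(I)$ eigenvalues in $\Delta$. One of them lies within $4\delta\Gamma$ of $z_0$. Apply (22) to the $n$ numbers $(\lambda-z_0)^{-1}$, with $j_0=\lfloor c_1I/2\rfloor$. If $L^\circ$ had no eigenvalue in $\Delta$, then (24)–(26) would give, for some $j\sim c_1I/2$,

$$M^{-o(1)}\le CjM(8\delta/\varepsilon)^j+CjM^{-c_1}4^j\le M^{-1+o(1)}+M^{-c_1(1-\log2)+o(1)} .$$

This is false for large $N$. ∎

*Completion of the proofs of Theorems 1–3.* If $\lim\theta>0$, Propositions 6 and 7 give $\gamma\sim|\lambda_2|\sim\Gamma$. By Lemma 3(b), $\Gamma\le(1-c)qk\le(1-c)\mu_2$. This proves necessity in Theorem 1. In the same case

$$0\le\mu_2-qk\le C(qk^2/N+k^3/N^2)=o(\Gamma),$$

which gives (3). If $\theta\to0$, then (3) follows from $\gamma\sim\mu_2$ and Lemma 3(a). Theorem 3 follows from (3) and Lemma 3(c). ∎

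**Do small worlds synchronize fastest?** Simulations at fixed in-degree indicate that more randomness always speeds up synchronization [2]. For the gap, this holds to leading order.

**Corollary 8.** *If $q\le q'$ both satisfy (1), with the same $k$, then whp $\gamma(q)\le(1+o(1))\gamma(q')$.*

*Proof.* We have $\mu_2=k+w-(1-q)(1-w)a$, where $a\ge0$ is the second largest eigenvalue of $A_0$. So $\mu_2$ increases with $q$. If $\theta(q')\to0$, the claim follows from (3) and Theorem 1. Otherwise $\theta(q)\ge\theta(q')\ge c$. By Lemma 4, both gaps are then asymptotic to the minimum of $h$ over nonnegative unit vectors. That minimum increases when more arcs are cut. ∎

In summary, under (1) the mean field formula describes every eigenvalue of a directed small world exactly when $k^2\sqrt q$, the number of shortcuts per correlation length, is much larger than the logarithm of their total number. At fixed $q$ this requires only $k\gg\sqrt{\log N}$. Otherwise the slowest relaxation rate is set by a rare, weakly rewired stretch of the ring and is given by (3).

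The results do not cover $q\to1$, a bounded number of shortcuts, or undirected networks. Lemma 1 does not use the ring geometry, so it may also serve for the higher-dimensional lattices proposed in [3].

---

[1] D. J. Watts and S. H. Strogatz, Nature **393**, 440 (1998).

[2] C. Grabow, S. M. Hill, S. Grosskinsky, and M. Timme, Europhys. Lett. **90**, 48002 (2010).

[3] C. Grabow, S. Grosskinsky, and M. Timme, Phys. Rev. Lett. **108**, 218701 (2012); arXiv:1112.1728.

[4] C. Grabow, S. Grosskinsky, J. Kurths, and M. Timme, Phys. Rev. E **91**, 052815 (2015).

[5] R. Monasson, Eur. Phys. J. B **12**, 555 (1999).

[6] L. Addario-Berry and T. Lei, Adv. Appl. Probab. **47**, 37 (2015).

[7] G. Meunier and S. O'Rourke, arXiv:2607.28817 (2026).

[8] R. I. Oliveira, arXiv:0911.0600 (2009).

[9] S. Coste, Electron. J. Probab. **28** (2023).

[10] S. Coste and Y. Zhu, arXiv:2609.18369 (2026).

[11] R. Friedberg and J. M. Luttinger, Phys. Rev. B **12**, 4460 (1975).

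[12] A.-S. Sznitman, *Brownian Motion, Obstacles and Random Media* (Springer, 1998).

[13] F. Merkl and M. V. Wüthrich, Ann. Inst. H. Poincaré Probab. Statist. **38**, 253 (2002).

[14] C. Bordenave, D. Chafaï, and D. García-Zelada, Probab. Theory Relat. Fields **182**, 1163 (2022).

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).

[16] T. Klein and E. Rio, Ann. Probab. **33**, 1060 (2005).

[17] R. I. Oliveira, Probab. Theory Relat. Fields **166**, 1175 (2016).

[18] H. L. Montgomery, *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis* (American Mathematical Society, 1994).
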